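# Exploring Below the Minmax: Sharp Limits to Equilibrium Selection by Actor-Critic Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Possnig's *Deep Learning to Collude*, actor-critic Q-learners with small bias select among approximate equilibria of a fixed repeated game. We determine how uniform this conclusion is for his $\varepsilon$-greedy algorithm with a correctly specified critic. The stage game is smooth, the discount factor is $\delta$, and agents condition on a payoff-irrelevant public state with at most $k$ values. If signals have bounded likelihood ratios, the gain from best replying at a rest point is $O(\kappa)$, where $\kappa=\varepsilon\min\{k,(1-\delta)^{-1/2}\}$. Long-run payoffs fall below the minmax by $O(\varepsilon+\min\{\varepsilon k,\varepsilon^2/(1-\delta)\})$.

Suppose also that payoffs are strictly concave in own actions with interior best replies, that individual actions are statistically testable, and that individual rationality cuts through the interior of the feasible set. As $\varepsilon\to0$, $\delta\to1$ and $k\to\infty$, we construct state variables whose stable rest points attain both rates, truncated at one. The set of stable payoffs, over all state variables, then converges to the feasible individually rational set if and only if $\kappa\to0$. It converges to the entire feasible set if and only if $\kappa\to\infty$.

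**JEL classification.** C73, D43, D83.
**Keywords.** Reinforcement Learning, Exploration, Repeated Games, Folk Theorem.

## 1. Introduction

Possnig's *Deep Learning to Collude* (henceforth DLC) asks which repeated game payoffs independent learning algorithms can support. Its Corollary 1 fixes the game and the state space and places a possible limit of learning near every stable equilibrium, provided the bias is small. Its Appendix B supplies a concrete algorithm, which explores with a constant probability $\varepsilon$ and estimates the optimal Q-function.

Collusion is usually studied with patient agents and rich state spaces, so it matters how small $\varepsilon$ must be relative to both. The difficulty is that the optimal Q-function accounts for rivals' exploration, which is in the data, but assumes that the agent itself will never explore again. Agents with perfect estimates therefore disagree slightly about the future. We show how much a state variable can amplify this disagreement. Put
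$$\kappa=\min\Big\{\varepsilon k,\ \frac{\varepsilon}{\sqrt{1-\delta}}\Big\},\qquad \sigma=\min\Big\{\varepsilon k,\ \frac{\varepsilon^2}{1-\delta}\Big\}.$$

1. With bounded likelihood ratios, every rest point is an $O(\kappa)$-equilibrium, and its long-run payoffs are individually rational up to $O(\varepsilon+\sigma)$.
2. In concave games with testable actions (Assumptions 2 and 3), take $\varepsilon$ small and $\kappa$ large. Then any given distribution of actions is approximately the long-run behavior at a stable rest point of some state variable. This remains true if exploration is switched off after training.
3. Under these assumptions and a condition on the feasible set (Assumption 4), the rates $\min\{1,\kappa\}$ and $\min\{1,\sigma\}$ are asymptotically attained, up to constants, at stable rest points.

### Relation to the Literature

Possnig (2026) develops the stability analysis of DLC for Bertrand competition. Ashkenazi-Golan et al. (2024) prove a folk theorem for Q-learning with finite actions and vanishing exploration, through local convergence to strict equilibria. Their payoffs are individually rational. We keep exploration constant, treat interior continuous actions, and bound the learnable payoffs from both sides. Meylahn and Schäfer (2026) study constant exploration in the prisoner's dilemma with one period of memory. Banchio and Mantegazza (2022) obtain non-equilibrium play from estimation errors, which play no role here.

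That Q-learning neglects its own exploration is well known for a single agent (John 1994; Sutton and Barto 2018, Example 6.6). Motivating an agent by rewards it wrongly expects to collect is familiar from Eliaz and Spiegler (2006). In our setting there is no principal. The rewards must come from the other learners' play, and every policy must be stable at every state.

Incentives through slowly diffusing continuation values go back to Fudenberg, Levine, and Maskin (1994) and Sannikov (2007). The scale $\sqrt{1-\delta}$ appears in Hörner and Takahashi (2016) and in Sugaya and Wolitzky (2023), whose variance argument is related to ours. The term $\varepsilon k$ comes from entrywise perturbation of Markov chains (O'Cinneide 1993) and parallels the finite-memory bound of Hellman and Cover (1970).

Section 2 sets up the model and Section 3 states the bounds. Section 4 gives a pricing example, Section 5 treats equilibrium selection, and Section 6 concludes. Appendix A contains the proofs, and Appendix B treats an estimated critic.

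## 2. Modelling Reinforcement Learning

### 2.1. The Game

Agents $i\in I=\{1,\dots,N\}$, $N\ge2$, choose $a_i\in[0,1]$ and have $C^2$ payoffs $u_i:[0,1]^N\to[0,1]$. A public signal $y$ has a density $\pi(y|a)$ that is continuous in $a$. Write
$$\underline v_i=\min_{a_{-i}}\max_{a_i}u_i(a),\qquad \bar v_i=\max_a u_i(a),\qquad \mathcal F=\operatorname{conv}u([0,1]^N),$$
and $\mathcal F^{IR}=\{v\in\mathcal F:v\ge\underline v\}$. Each result lists which of the following assumptions it uses.

**Assumption 1 (Noise).** There is $\Gamma$ with $\pi(y|a)\le\Gamma\pi(y|a')$ for all $y,a,a'$.

**Assumption 2 (Payoffs).** For all $i$, $\partial^2u_i/\partial a_i^2<0$, the static best reply $b_i(a_{-i})$ lies in $(0,1)$, and $\underline v_i<\bar v_i$.

**Assumption 3 (Testable actions).** For each $i$ and $m\in(0,1)$ there is a bounded statistic $\psi_{i,m}(y)$ whose mean is a $C^2$ function $H_{i,m}(a_i)$ of $a_i$ alone. This function has its unique maximum at $m$, and $H_{i,m}''(m)<0$.

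**Assumption 4 (Feasible set).** $\mathcal F^{IR}$ meets the interior of $\mathcal F$, and $\mathcal F^{IR}\ne\mathcal F$.

A *state variable* is a finite set $S$ with a possibly random rule that determines the next state from the current state and signal. It induces transition probabilities $P_{ss'}(a)$ and does not enter payoffs. As in DLC, the chain must be irreducible however the agents behave.

### 2.2. The Algorithm

A policy is a vector $x_i\in[0,1]^S$. An agent who *explores* plays $x_i(s)$ with probability $1-\varepsilon$. Otherwise it draws, independently of the others, from a fixed distribution $G_i$ with positive density.

Given a profile $x$, suppose that exactly the agents in $J$ explore. Let $P^J$ be the transition matrix, $u_i^J$ the vector of expected stage payoffs, and $W_i^J(x,s)$ the discounted payoff multiplied by $1-\delta$. We write $-i$ for $J=I\setminus\{i\}$. Let $U(x)$ be the long-run average payoff vector when everyone explores.

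A correctly specified critic estimates the solution of
$$Q_i(s,a_i;x)=\mathbb E\Big[u_i(a_i,\tilde a_{-i})+\delta\sum_{s'}P_{ss'}(a_i,\tilde a_{-i})V_i(s')\Big],\qquad V_i(s)=\max_{a_i}Q_i(s,a_i;x),\tag{1}$$
where $\tilde a_{-i}$ are the actions of the exploring rivals at $s$. Let $B(x)$ collect the maximizers over all $i$ and $s$. Policies follow
$$x_{n+1}=x_n+\alpha_n[\tilde B_n-x_n+M_{n+1}],\tag{2}$$
where $\tilde B_n$ maximizes the estimated critics and $M_{n+1}$ is martingale noise.

**Definition 1.** A profile $x$ is a *rest point* if $x\in B(x)$. A rest point is *learnable* if it is interior, $B$ is single valued and $C^1$ near it, and all eigenvalues of $DB(x)-\mathrm{Id}$ have negative real part.

This is the stability criterion of DLC. We measure departures from equilibrium by
$$\operatorname{Reg}(x)=\max_{i,s,x_i'}\big[W_i^{-i}(x_i',x_{-i},s)-W_i^I(x,s)\big],\qquad \operatorname{Short}(x)=\max_i\,(\underline v_i-U_i(x))^+.$$
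The regret $\operatorname{Reg}$ is the gain from best replying to what rivals actually do. Replacing both superscripts by $\emptyset$ defines $\operatorname{Reg}^0$, the normalized equilibrium error of DLC's Definition 7.

Unless stated otherwise, constants depend only on $u$, $\pi$ and the $G_i$.

## 3. Limiting Behavior

**Proposition 1.** *Under Assumption 1 there is $C$ such that every rest point of every state variable with at most $k$ states satisfies*
$$\operatorname{Reg}(x)\le C\kappa,\qquad \operatorname{Reg}^0(x)\le C\kappa,\qquad \operatorname{Short}(x)\le C(\varepsilon+\sigma).$$

*Proof Sketch of Proposition 1.* One period carries information of order $\varepsilon^2$ about who explores. Detecting exploration therefore takes of order $\varepsilon^{-2}$ periods, and it also takes of order $\varepsilon^{-1}$ states. The shortfall obeys a better bound because continuation values that stay near the minmax cannot be very volatile.

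**Proposition 2.** *Suppose Assumptions 2 and 3 hold. For each distribution $\mu$ on $[0,1]^N$ and each $\eta>0$ there is $C=C(\mu,\eta)$ with the following property. For every $\varepsilon\in(0,1/C]$ there is a state variable with at most $C/\varepsilon$ states that has a learnable profile for every $\delta\in[1-\varepsilon^2/C,1)$. The long-run action distribution of that profile is within Wasserstein distance $\eta$ of $\mu$, both when all agents explore and when none does.*

No individual rationality or dimension condition is needed. The result covers constant-sum games satisfying the assumptions, and targets at which every action is strictly dominated.

*Proof Sketch of Proposition 2.* The state moves on a circle, most of which recommends $\mu$. Following the recommendation tilts the motion toward a short arc that the agent likes. In actual play, exploration cancels these tilts and the state is nearly uniform. Each critic omits its owner's exploration and so predicts a drift toward that owner's favorite arc. The resulting incentives are strong enough to make $B$ a local contraction.

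Let $R(\varepsilon,\delta,k)$ and $D(\varepsilon,\delta,k)$ be the suprema of $\operatorname{Reg}$ and $\operatorname{Short}$ over learnable profiles of state variables with at most $k$ states, with $\sup\emptyset=0$. A *regime* is a sequence of parameters with $\varepsilon\to0$, $\delta\to1$ and $k\to\infty$.

**Proposition 3.** *Under Assumptions 2–4 there is $C$ such that:*

*(i) $R(\varepsilon,\delta,k)\ge\min\{1,\kappa\}/C$ whenever $\varepsilon$, $1-\delta$ and $1/k$ are at most $1/C$.*

*(ii) In every regime with $\min\{1,\sigma\}\to\sigma_*$, we have $\liminf D\ge\sigma_*/C$.*

*Proof Sketch of Proposition 3.* On a circle with $L$ positions, neighboring unnormalized values differ by order $L$. Exploration then costs order $\varepsilon L$ per period. The construction allows $L$ of order $\min\{k,(1-\delta)^{-1/2},\varepsilon^{-1}\}$. To keep predicted payoffs within $\zeta$ of the minmax, it also needs $(1-\delta)L^2=O(\zeta)$. This explains the two different rates.

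## 4. Example: Pricing with Noisy Monitoring

Two firms set prices and earn $u_i=\frac89a_i(2-2a_i+a_j)$. The signal is $y_i=a_i+\xi_i$, with independent logistic errors. Assumptions 1–4 hold, with $\psi_{i,m}=\mathbf 1\{|y_i-m|\le1\}$. The static equilibrium price is $2/3$ and the cartel price is $1$. Charging $1/2$ guarantees the minmax profit $4/9$.

By Proposition 2, for small $\varepsilon$ and sufficient patience, one state variable has a learnable profile at which both firms earn almost nothing. At a learnable profile of another, firm 2 nearly always charges about the cartel price while firm 1 charges about $1/4$. Firm 2 then earns roughly half of what it could guarantee, even though its policy globally maximizes an exact Q-function.

## 5. Equilibrium Selection

Let $\mathcal L(\varepsilon,\delta,k)$ be the set of payoffs $U(x)$ of learnable profiles, over all state variables with at most $k$ states.

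**Corollary 1.** *Under Assumptions 1–4, in every regime and in Hausdorff distance,*
$$\mathcal L\to\mathcal F^{IR}\iff\kappa\to0,\qquad\qquad \mathcal L\to\mathcal F\iff\kappa\to\infty.$$

### 5.1. Discussion

These results do not contradict DLC, which fixes $k$ and $\delta$. They identify the range in which its equilibrium interpretation of rest points holds uniformly.

The type of critic matters. If a critic accounts for its owner's exploration, rest points are exact equilibria of the game with trembles. Myopic best replies then guarantee $\underline v_i-N\varepsilon$, for all $k$ and $\delta$.

The results have the following limits:

- Our state variables use public randomization and are tailored to the game and the exploration rule.
- Convergence is local. We do not treat cycles, or points that are stationary only after $B$ is convexified.
- Assumption 3 excludes signals that depend only on total output.
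- The matching regret bound concerns $\operatorname{Reg}$. For $\operatorname{Reg}^0$ we obtain only a constant lower bound at large $\kappa$, by applying Proposition 2 to a target below the minmax.

## 6. Conclusion

Under our assumptions, the single index $\kappa$ determines whether stable learning outcomes approach the folk theorem set or fill the feasible set. Whether the same threshold governs homogeneous-good Cournot markets remains open.

## References

Ashkenazi-Golan, G., D. Mergoni Cecchelli, E. Plumb, and C. Possnig (2024). "The bounds of algorithmic collusion: Q-learning, gradient learning, and the folk theorem". arXiv:2411.12725, revised version.

Banchio, M. and G. Mantegazza (2022). "Artificial intelligence and spontaneous collusion". arXiv:2202.05946.

Borkar, V. (2009). *Stochastic Approximation: A Dynamical Systems Viewpoint*. Springer.

Eliaz, K. and R. Spiegler (2006). "Contracting with diversely naive agents". *Review of Economic Studies* 73.

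Freidlin, M. and A. Wentzell (2012). *Random Perturbations of Dynamical Systems*. 3rd ed. Springer.

Fudenberg, D., D. Levine, and E. Maskin (1994). "The folk theorem with imperfect public information". *Econometrica* 62.

Hellman, M. and T. Cover (1970). "Learning with finite memory". *Annals of Mathematical Statistics* 41.

Hörner, J. and S. Takahashi (2016). "How fast do equilibrium payoff sets converge in repeated games?" *Journal of Economic Theory* 165.

John, G. (1994). "When the best move isn't optimal: Q-learning with exploration". *Proceedings of AAAI*.

Meylahn, J. and M. Schäfer (2026). "Equilibrium stability as a driver of cooperation among Q-learners". arXiv:2607.13607.

O'Cinneide, C. (1993). "Entrywise perturbation theory and error analysis for Markov chains". *Numerische Mathematik* 65.

Possnig, C. "Deep learning to collude". Working paper, University of British Columbia.

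Possnig, C. (2026). "Monitoring, market primitives, and the stability of algorithmic collusion". University of Waterloo Working Paper 26005.

Sannikov, Y. (2007). "Games with imperfectly observable actions in continuous time". *Econometrica* 75.

Sugaya, T. and A. Wolitzky (2023). "Monitoring versus discounting in repeated games". *Econometrica* 91.

Sutton, R. and A. Barto (2018). *Reinforcement Learning: An Introduction*. 2nd ed. MIT Press.

## Appendix A. Proofs

We use the Markov chain tree theorem (Freidlin and Wentzell 2012, Chapter 6, Lemma 3.1). In a finite irreducible chain, the stationary probability of $s$ is proportional to the sum, over spanning trees directed toward $s$, of the product of the transition probabilities along the edges. Unmarked norms are sup norms.

### A.1. Proof of Proposition 1

Fix any profile and initial state $s$. Let $\nu^J=(1-\delta)\sum_t\delta^t(P^J)^t(s,\cdot)$.

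**Lemma 1.** *For all $J,J'$, we have $\mathrm{KL}(\nu^J\|\nu^{J'})\le2N^2\Gamma^2\kappa^2$ and $|W_i^J-W_i^{J'}|\le3N\Gamma\kappa$.*

*Proof.* Any two mixtures of the densities $\pi(\cdot|a)$ have ratio at most $\Gamma$. Adding one explorer therefore multiplies the signal density by a factor between $1-\varepsilon+\varepsilon/\Gamma\ge\Gamma^{-\varepsilon}$ and $1+\Gamma\varepsilon$. So the entries of $P^J$ and $P^{J'}$ agree up to factors $e^{\pm r}$, where $r=N\Gamma\varepsilon$.

If two distributions satisfy $|\log(p/q)|\le r$, then $\mathrm{KL}(p\|q)\le r^2/2$. This follows from Hoeffding's lemma, since $\mathbb E_pe^{-\log(p/q)}=1$. By the chain rule, the divergence between the laws of the state at date $t$ is at most $tr^2/2$. Convexity gives $\mathrm{KL}(\nu^J\|\nu^{J'})\le r^2/(2(1-\delta))$.

Also, $\nu^J$ is stationary for the chain that follows $P^J$ with probability $\delta$ and otherwise restarts at $s$. The tree theorem gives $|\log(\nu^J/\nu^{J'})|\le2kr$, so the divergence is at most $2k^2r^2$. This proves the first claim.

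Finally, $W_i^J$ is within $N\varepsilon\le N\kappa$ of $\sum_{s'}\nu^J(s')u_i(x(s'))$. Pinsker's inequality gives the second claim. □

At a rest point, $x_i$ maximizes $W_i^{-i}$. Lemma 1 gives $\operatorname{Reg}\le3N\Gamma\kappa$ and $\operatorname{Reg}^0\le6N\Gamma\kappa$. Myopic best replies to $x_{-i}$ show that
$$w_0:=(1-\delta)\min_sV_i(s)\ge\underline v_i-N\varepsilon.\tag{3}$$
Let $\lambda$ be stationary for $P=P^I$. Since $U_i=\lambda W_i^I$, we get $\operatorname{Short}\le N\varepsilon+3N\Gamma\varepsilon k$.

For the remaining bound put $\gamma=\Gamma\varepsilon$. We may assume $\gamma^2\le1-\delta$, since otherwise the bound is trivial. Let $Y=V_i-\min V_i$, so that $0\le Y\le1/(1-\delta)$ and
$$Y+w_0=u_i^{-i}+\delta P^{-i}Y.\tag{4}$$
Let $d(s)$ be the standard deviation of $Y$ under $P(s,\cdot)$, and let $\Sigma^2=\lambda d^2$. Since $|P^{-i}-P|\le\gamma P$ entrywise, $|(P^{-i}-P)Y|\le\gamma d$. Then (4) gives $Y-PY\le1+\gamma d$. By stationarity and Cauchy–Schwarz,
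$$\Sigma^2=\lambda[Y^2-(PY)^2]\le2\lambda[Y(Y-PY)]\le2\lambda Y+2\gamma\Sigma\sqrt{\lambda Y^2}\le2\lambda Y+2\Sigma\sqrt{\lambda Y}.$$
Hence $\Sigma\le3\sqrt{\lambda Y}$. Averaging (4) under $\lambda$ yields
$$U_i+\varepsilon\ge\lambda u_i^{-i}\ge w_0+(1-\delta)\lambda Y-3\gamma\sqrt{\lambda Y}\ge w_0-\frac{9\gamma^2}{4(1-\delta)}.$$
Together with (3), this completes the proof. ∎

### A.2. Walks on a Circle

A walk on $\mathbb Z/L\mathbb Z$, $L\ge3$, has *drift* $\beta$ if it moves from $z$ to $z\pm1$ with probability $(1\pm\beta(z))/2$. Its transition operator is
$$P_\beta g(z)=\tfrac12[g(z+1)+g(z-1)]+\beta(z)\nabla g(z),\qquad \nabla g(z)=\tfrac12[g(z+1)-g(z-1)].$$

**Lemma 2.** *Suppose $|\beta|\le1/2$ and $\sum_z|\beta(z)|\le\Theta$.*

*(i) The stationary distribution satisfies $\lambda(z)\le e^{3\Theta}\lambda(z')$ for all $z,z'$.*

*(ii) If $\delta\ge1/2$ and $g=r+\delta P_\beta g$, then $\|\nabla g\|\le16e^{6\Theta}\|r\|_1$.*

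*Proof.* (i) Each root has $L$ spanning trees. Each tree has weight between $2^{1-L}\prod_z(1-|\beta(z)|)$ and $2^{1-L}\prod_z(1+|\beta(z)|)$. Now use $(1+t)/(1-t)\le e^{3t}$ on $[0,1/2]$.

(ii) Averaging $|g|\le|r|+\delta P_\beta|g|$ gives $(1-\delta)\lambda|g|\le\lambda|r|$. By (i), $\tilde r=(1-\delta)g-r$ satisfies $\|\tilde r\|_1\le2e^{3\Theta}\|r\|_1$. With $d(z)=g(z+1)-g(z)$,
$$\tfrac{1+\beta(z)}2d(z)-\tfrac{1-\beta(z)}2d(z-1)=\tilde r(z)/\delta.$$
At a maximizer $z_0$ of $g$ we have $d(z_0)\le0\le d(z_0-1)$, so $|d(z_0)|\le8|\tilde r(z_0)|$. At every $z$ we have $|d(z)|\le e^{3|\beta(z)|}|d(z-1)|+8|\tilde r(z)|$. Iterate once around the circle from $z_0$. □

### A.3. Blueprints

Assumptions 2 and 3 hold from here on. After an affine change of each statistic,
$$H_{i,m}(m)=0,\qquad \int H_{i,m}\,dG_i=-1.\tag{5}$$
A *lottery* is a finitely supported distribution $\mu$ on $(0,1)^N$, and $u(\mu)$ is its expected payoff.

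**Definition 2.** A *blueprint* consists of $w\in\mathbb R^N$, $\rho\in[0,1]$, a circle $\mathbb R/\Lambda\mathbb Z$ cut into finitely many half-open arcs, and a continuous map $\varphi$ from the circle to $\mathbb R^N$. The map is affine on each arc, and $\int\varphi=0$. Each arc carries a lottery $\mu$ and a vector $c\ge0$ such that:

- (B1) $\frac12\varphi'=w-u(\mu)-\rho c$ on the arc.
- (B2) If $c_i>0$, then $\varphi_i$ has no zero on the closed arc. We call $i$ *tested* there.
- (B3) At most one agent has $c_i=0$. We call this agent *free*, and require $m_i=b_i(m_{-i})$ for all $m\in\operatorname{supp}\mu$.

The map $\varphi$ will approximate the rescaled slope of the critics' values, and $\rho c$ the cost of exploration.

Put $\tau_i=c_i/\varphi_i$ for tested agents and $\tau_i=0$ for free agents. Let $\underline\varphi>0$ be the infimum of $|\varphi_i|$ over all $i$ and all points where $i$ is tested. Define
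$$\bar c=\frac1\Lambda\int c,\qquad \Theta=1+\Lambda\|\tau\|,\qquad \omega=\frac{\underline\varphi}{64e^{6\Theta}\Lambda^2\|\varphi\|}.$$
Fix $K\ge1$ such that $K\ge2\sum_i|\tau_i|(1+\|\psi_{i,m_i}\|)$ at every point of the circle, for every $m$ in the support of its lottery.

**Lemma 3.** *(a) Let $\mu^*$ be a lottery with $u_i(\mu^*)<\bar v_i$ for all $i$. There is a blueprint with $\rho=1$ in which two arcs carry $\mu^*$ and have constant $\tau$ with $\sum_i\tau_i=0$. Their common length $T$ can be chosen freely, leaving the other arcs and $\|\tau\|$ unchanged.*

*(b) Let $v\in\mathcal F^{IR}\cap\operatorname{int}\mathcal F$. There are constants $C_v\ge K\ge1$ such that, for all $\zeta\in(0,1/C_v]$ and $\rho\in[0,1/C_v]$, some blueprint with these $\rho$ and $K$ has*
$$w=v+\zeta\mathbf 1,\qquad \Lambda\le C_v,\qquad \omega\ge\zeta/C_v,\qquad \min_i\bar c_i\ge1/C_v.$$
*Its lotteries have at most $C_v$ atoms.*

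*Proof.* We first build a closed path. Suppose $\underline v_i+\zeta\le w_i\le\bar v_i-\zeta$ for all $i$, and fix $r,c_0\in(0,1]$. Order the corners $\chi\in\{-1,1\}^N$ cyclically so that consecutive corners differ in one coordinate.

Consider a step from $\chi$ to $\chi'$ that changes coordinate $i$. Choose an interior profile $m$ with $m_i=b_i(m_{-i})$ such that
$$u_i(m)\le w_i-\zeta/2\ \text{ if }\chi_i'=1,\qquad u_i(m)\ge w_i+\zeta/2\ \text{ if }\chi_i'=-1.$$
Such a profile exists by continuity and the definitions of $\underline v_i$ and $\bar v_i$. Set $c_i=0$ and $c_j=c_0$ for $j\ne i$. Let $d=2(w-u(m)-\rho c)$ and $o=(\chi+\chi')/2$. Then $\|d\|\le4$ and $\chi_i'd_i\ge\zeta$.

Let $\varphi$ run from $o-d/8$ to $o+d/8$ on a *crossing arc* of length $1/4$, carrying $c$ and the point mass at $m$. This arc satisfies (B1)–(B3). Join $\chi$ to its start, and its end to $\chi'$, by arcs of length $1/r$. On these joining arcs $\|\varphi'\|\le r$ and no coordinate changes sign. With all agents tested off the crossing arcs, $\underline\varphi\ge\zeta/8$ and $\|\varphi\|\le3/2$.

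Let $\Phi$ be the integral of $\varphi$ over all these arcs. At each corner $\chi$ insert a *pause*, an arc with $\varphi=\chi$, of length $1+\|\Phi\|_1-2^{-N}\chi\cdot\Phi\ge1$. Since $\sum\chi=0$ and $\sum\chi\chi^\top=2^N\mathrm{Id}$, the total integral is now zero. The total length is bounded in terms of $r$ and $N$. It remains to arrange (B1) off the crossing arcs.

(a) Choose $w$ with $\max\{\underline v_i,u_i(\mu^*)\}<w_i<\bar v_i$, and take $\zeta$ small. Put $c^*=w-u(\mu^*)$, $r=\min_ic_i^*$ and $c_0=1$. Off the crossing arcs use $\mu^*$ and $c=c^*-\varphi'/2$, which is strictly positive.

Let $p=(-c_1^*/(N-1),c_2^*,\dots,c_N^*)$. At the corner with the signs of $p$, insert an excursion that moves straight to $p$ with $\|\varphi'\|\le r$, stays there for length $T$, and returns. Insert its negative at the opposite corner. The two integrals cancel. At $\pm p$ we have $\tau=\pm(-(N-1),1,\dots,1)$, as required.

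(b) Choose a finite set $M\subset(0,1)^N$ and $r\in(0,1]$ such that $\operatorname{conv}u(M)$ contains the cube of radius $3r$ around $v$. Let $\zeta,\rho\le r$. Use $c=\mathbf 1$ on pauses and $c=c_0\mathbf 1$ on joining arcs. On both, $w-\rho c-\varphi'/2$ lies in the cube, so a lottery on $M$ satisfies (B1).

The crossing profiles do not depend on $c_0$, and $|\tau_i|\le8c_0/\zeta$ off the pauses. Choose $c_0$ so small that $|\tau_i|(1+\|\psi_{i,m_i}\|)\le1$ there. Then $\|\tau\|=1$, and $K=2N(1+\max_{i,\,m\in M}\|\psi_{i,m_i}\|)$ is admissible. The pauses give $\int c_i\ge1$. All the stated bounds follow for large $C_v$. □

### A.4. From Blueprints to Learnable Profiles

Given a blueprint and an integer $L$, put $h=\Lambda/L$. Position $z\in\mathbb Z/L\mathbb Z$ inherits $\mu_z$, $c_{iz}$ and $\tau_{iz}$ from the point $zh$. States are pairs $(z,m)$ with $m\in\operatorname{supp}\mu_z$. After signal $y$, the position moves to $z\pm1$ with probability
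$$\frac12\Big(1\pm\frac1K\sum_j\tau_{jz}\big(\psi_{j,m_j}(y)+\varepsilon\big)\Big)\in\big[\tfrac14,\tfrac34\big].$$
A new $m$ is then drawn from the lottery of the new position. This defines a state variable that does not depend on $\delta$.

By (5), agent $j$ contributes to the drift the amount
$$\frac{\tau_{jz}}K\big(H_{j,m_j}(a_j)+\varepsilon\big)\ \text{ if it plays }a_j,\qquad \frac{\tau_{jz}}K(1-\varepsilon)H_{j,m_j}(x_j(z,m))\ \text{ if it explores.}\tag{6}$$

**Lemma 4.** *Fix a blueprint and a sequence $(L,\varepsilon,\delta)$ with*
$$h\to0,\qquad \varepsilon/(Kh)\to\rho,\qquad 0<1-\delta\le\omega h^2.$$
*Eventually there is a learnable profile $x^*$ such that:*

*(i) $x_i^*(z,m)-m_i$ is $O(h)$ for tested agents and $o(1)$ for free agents. In a weighted sup norm, $DB(x^*)$ has norm at most $1/4$.*

*(ii) $U(x^*)\to w-\rho\bar c$.*

*(iii) $\operatorname{Reg}(x^*)\ge\frac{\varepsilon}{3Kh}(\bar c_1+o(1))$.*

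*Proof.* Let $X$ be the box of profiles with $|x_i(z,m)-m_i|\le h^{2/3}$ for tested agents and $|x_i(z,m)-m_i|\le h^{1/2}$ for free agents. Eventually all its profiles are interior. The estimates below are uniform over $X$ and over states, with constants depending on the blueprint. Note that $\varepsilon=O(h)$.

*Step 1: values.* Fix $x\in X$ and $i$. Define
$$\hat V(z)=\frac1{1-\delta}\sum_m\mu_z(m)W_i^{-i}(x,(z,m)).$$
Then $\hat V=\hat u+\delta P_\beta\hat V$, where $\hat u(z)=u_i(\mu_z)+o(1)$. Each $H_{j,m_j}$ and its derivative vanish at $m_j$, so (6) gives
$$\beta(z)=\varepsilon\tau_{iz}/K+O(h^{4/3}).$$
In particular, $\sum_z|\beta(z)|\le\Theta$ eventually.

Let $f(\theta)=\int_0^\theta\varphi_i$, which is periodic, and set $V^0(z)=w_i/(1-\delta)+h^{-2}f(zh)$. Then
$$\nabla V^0(z)=\varphi_i(zh)/h+O(1),\qquad \beta(z)\nabla V^0(z)=\rho c_{iz}+o(1).$$
The quantity $\frac12[V^0(z+1)+V^0(z-1)]-V^0(z)$ equals $\varphi_i'/2$, except at boundedly many positions near the ends of arcs, where it is $O(1)$. By (B1), the residual $r=\hat u+\delta P_\beta V^0-V^0$ therefore equals
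$$-(1-\delta)h^{-2}f(zh)+o(1)$$
away from those positions, and is $O(1)$ at them. Thus $h\|r\|_1\le\omega\Lambda^2\|\varphi\|+o(1)$. Lemma 2(ii), applied to $\hat V-V^0$, gives
$$|h\nabla\hat V(z)-\varphi_i(zh)|\le\underline\varphi/4+o(1).$$
Put $\Delta_{iz}=\delta\tau_{iz}\nabla\hat V(z)/K$. Eventually,
$$\|\nabla\hat V\|=O(1/h),\qquad \frac{c_{iz}}{3Kh}\le\Delta_{iz}\le\frac{2c_{iz}}{Kh}.\tag{7}$$

*Step 2: a rest point.* Suppose $i$ plays $a$ at $s=(z,m)$ and follows $x_i$ afterwards. Up to a constant, its payoff against exploring rivals is
$$q(a)=\tilde u_i(a,x_{-i}(s))+\Delta_{iz}H_{i,m_i}(a),$$
where $\tilde u_i$ is the stage payoff averaged over rivals' exploration.

Let $i$ be tested. Only finitely many statistics are in use, so there is $\gamma>0$ with $H_{i,m_i}(a)\le-\gamma(a-m_i)^2$. Since $\tilde u_i$ is Lipschitz, (7) places every maximizer within $O(h)$ of $m_i$. On a fixed neighborhood of $m_i$, $-q''$ is at least a positive multiple of $1/h$. So the maximizer is unique and nondegenerate.

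Let $i$ be free. Then $\Delta_{iz}=0$, $q$ is uniformly strongly concave, and all rivals are tested. By (B3), $q'(m_i)=O(h^{2/3})$. The unique maximizer is therefore within $O(h^{2/3})$ of $m_i$.

The maximizers thus define a continuous map from $X$ into itself. By Brouwer's theorem it has a fixed point $x^*$. Each $x_i^*$ admits no profitable one-shot deviation, so its value solves (1). Hence $Q_i(s,\cdot\,;x^*)$ equals $q$ up to a constant, and $B(x^*)=\{x^*\}$.

*Step 3: stability.* The maximizers are unique, interior and nondegenerate. They are therefore locally $C^1$ in rivals' policies and in continuation values. By the envelope theorem, the derivative of the Bellman operator in continuation values is $\delta P^{-i}$. Since $\mathrm{Id}-\delta P^{-i}$ is invertible, the implicit function theorem shows that the optimal values are $C^1$ near $x^*$. So $B$ is single valued and $C^1$ there.

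Perturb $x^*$ in a direction $\xi$. Let $g(z)$ be the derivative of $i$'s optimal value, averaged over $m$. By the envelope theorem, $g=r+\delta P_\beta g$, where now
$$r(z)=\sum_m\mu_z(m)\sum_{j\ne i}\Big[\partial_j\tilde u_i+\delta(1-\varepsilon)\frac{\tau_{jz}}KH_{j,m_j}'(x_j^*)\nabla\hat V(z)\Big]\xi_j(z,m).$$
By Step 2, $\tau_{jz}H'_{j,m_j}(x_j^*)=O(h)$ for every $j$. So (7) gives $\|r\|=O(\|\xi\|)$, and Lemma 2(ii) gives $\|\nabla g\|=O(\|\xi\|/h)$.

Differentiating the first-order condition yields
$$q''\cdot(DB\,\xi)_i(s)+\sum_{j\ne i}\partial_{ij}\tilde u_i\,\xi_j(s)+\delta\frac{\tau_{iz}}KH_{i,m_i}'(x_i^*)\nabla g(z)=0.$$
If $i$ is tested, then $(DB\,\xi)_i(s)=O(h\|\xi\|)$. If $i$ is free, then $(DB\,\xi)_i(s)=O(\max_{j\ne i}|\xi_j(s)|)$, and these $j$ are all tested.

Give tested coordinates weight $1$ and free coordinates weight $\sqrt h$. In the resulting sup norm, $DB(x^*)$ has norm $O(\sqrt h)$. This proves learnability and (i).

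*Step 4: actual play.* When all agents explore, (6) shows that the position is a walk with drift $O(h^2)$. By Lemma 2(i), each position has stationary probability $(1+o(1))/L$. Hence $U(x^*)\to\Lambda^{-1}\int u(\mu)$. Integrating (B1) around the circle gives (ii).

For (iii), put $\ell(s)=V_1(s)-\int Q_1(s,a;x^*)\,dG_1(a)$. By (5) and (7), $\ell(z,m)\ge c_{1z}/(3Kh)-O(1)$. Equation (1) gives $u_1^I+\delta P^IV_1=V_1-\varepsilon\ell$. Averaging under the stationary distribution $\lambda$ of $P^I$,
$$\operatorname{Reg}(x^*)\ge(1-\delta)\lambda V_1-U_1=\varepsilon\lambda\ell\ge\frac{\varepsilon}{3Kh}(\bar c_1+o(1)).\qquad\square$$

### A.5. Proof of Proposition 2

The maximizers of $u_i$ lie on the graph of $b_i$, which is closed and nowhere dense. So there is a lottery $\mu^*$ within $\eta/3$ of $\mu$ with $u_i(\mu^*)<\bar v_i$ for all $i$.

Take the blueprint of Lemma 3(a). The numbers $\Lambda_0=\Lambda-2T$ and $\Theta_0=1+N\Lambda_0\|\tau\|$ do not depend on $T$. Fix $T$ so that $e^{3\Theta_0}\Lambda_0/\Lambda<\eta/3$.

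Set $L=\lceil K\Lambda/\varepsilon\rceil$. There are $O(1/\varepsilon)$ states, and $\varepsilon/(Kh)\to1$ as $\varepsilon\to0$. Lemma 4 holds along every admissible sequence. It therefore applies uniformly to all small $\varepsilon$ and all $\delta$ with $1-\delta\le\omega\varepsilon^2/(2K^2)$.

By (6), the drift is $O(h^2)$ when all agents explore. It is $\varepsilon\sum_i\tau_{iz}/K+O(h^2)$ when none does, and the sum vanishes on the two long arcs. In both cases $\sum_z|\beta(z)|\le\Theta_0$ eventually. By Lemma 2(i), the stationary mass outside the long arcs is at most $\eta/3+o(1)$.

On the long arcs, $m$ has law $\mu^*$, and actions are within $o(1)$ of $m$ with probability at least $1-N\varepsilon$. The total distance from $\mu$ is eventually less than $\eta$. ∎

### A.6. Proof of Proposition 3

(i) If the claim fails, some regime has $R/\min\{1,\kappa\}\to0$. Pass to a subsequence along which $\min\{1,\kappa\}$ converges. Fix $v$ and $\zeta$ as in Lemma 3(b). Put $C'=\max\{C_v^2,\sqrt{C_v/\zeta}\}$ and
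$$h'=C'\max\{\varepsilon,1/k,\sqrt{1-\delta}\}=\frac{C'\varepsilon}{\min\{1,\kappa\}},\qquad \rho=\lim\frac{\varepsilon}{Kh'}\le\frac1{C_v}.\tag{8}$$
Take the blueprint for $(\zeta,\rho)$ and $L=\lfloor\Lambda/h'\rfloor$. Then $h\ge h'$, $h/h'\to1$ and $h\to0$. There are at most $C_v^2/h'\le k$ states, and $1-\delta\le(h/C')^2\le\omega h^2$. Lemma 4(iii) gives
$$\liminf\frac{R}{\min\{1,\kappa\}}\ge\frac1{3KC'C_v},$$
a contradiction.

(ii) Assume $\sigma_*>0$, since otherwise there is nothing to prove. Join a point of $\mathcal F^{IR}\cap\operatorname{int}\mathcal F$ to a point of $\mathcal F\setminus\mathcal F^{IR}$ by a segment. The last individually rational point $v$ on it is interior to $\mathcal F$ and has $v_i=\underline v_i$ for some $i$. Apply Lemma 3(b) with
$$\rho=\frac{\sigma_*}{4C_v^4},\qquad \zeta=\frac{\rho}{2C_v},$$
and take $L=\lfloor K\rho\Lambda/\varepsilon\rfloor$. Then $\varepsilon/(Kh)\to\rho$.

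Eventually $\varepsilon k$ and $\varepsilon^2/(1-\delta)$ both exceed $\sigma_*/2$. There are then at most $C_v^3\rho/\varepsilon\le k$ states, and
$$\frac{1-\delta}{h^2}\le\frac{2K^2\rho^2}{\sigma_*}\le\frac{\zeta}{C_v}\le\omega.$$
By Lemma 4(ii), $U_i\to\underline v_i+\zeta-\rho\bar c_i\le\underline v_i-\zeta$. Hence $\liminf D\ge\sigma_*/(8C_v^5)$. ∎

### A.7. Proof of Corollary 1

We always have $\mathcal L\subseteq\mathcal F$. By compactness, Hausdorff convergence to a closed set follows once all limit points of $\mathcal L$ lie in that set and a dense subset of it is approached.

Suppose $\kappa\to0$. Then $\sigma\to0$, and Proposition 1 places all limit points in $\mathcal F^{IR}$. In (8) we have $\rho=0$, so Lemma 4(ii) gives learnable payoffs converging to $v+\zeta\mathbf 1$. Here $\zeta$ is arbitrarily small, and $v$ ranges over $\mathcal F^{IR}\cap\operatorname{int}\mathcal F$. This set is dense in $\mathcal F^{IR}$ by convexity and Assumption 4. Hence $\mathcal L\to\mathcal F^{IR}$.

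If $\kappa\not\to0$, some subsequence has $\sigma_*>0$. Proposition 3(ii) then rules out convergence to $\mathcal F^{IR}$.

If $\kappa\to\infty$, Proposition 2 eventually applies to each fixed $\mu$ and $\eta$. Hence $\mathcal L\to\mathcal F$.

Finally, suppose $\kappa$ is bounded along a subsequence. By Assumption 4, some $i$ has $\min u_i<\underline v_i$. Fix a rest point and an initial state. Let $p$ and $q$ be the means of $u_i(x(\cdot))-\min u_i\in[0,1]$ under $\nu^{-i}$ and $\nu^I$. By (3), $p\ge\underline v_i-\min u_i-2N\varepsilon$. Lemma 1 and data processing give
$$p\log(1/q)-\log2\le\mathrm{KL}\big(\mathrm{Bernoulli}(p)\,\|\,\mathrm{Bernoulli}(q)\big)\le2N^2\Gamma^2\kappa^2.$$
So $q$ is eventually bounded away from zero, uniformly over rest points and initial states. Since $W_i^I\ge\min u_i+q-N\varepsilon$, the payoff $U_i$ stays bounded away from $\min u_i$. Thus $\mathcal L\not\to\mathcal F$. ∎

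## Appendix B. Convergence with an Estimated Critic

We verify that the constructed profiles attract an algorithm that sees only states, own actions and own payoffs. The algorithm follows Appendix B of DLC, except that transitions are estimated by least squares. The argument is a standard lock-in argument (see Borkar 2009).

Suppose the $u_i$ are polynomials, as in Section 4. Fix $\varepsilon$, $\delta$, a state variable and a profile $x^*$ from Lemma 4. The functions $u_i(\cdot,a_{-i})$ and $P_{ss'}(\cdot,a_{-i})$ span a finite-dimensional space. Let $\phi_i$ be a basis.

At date $n$, agent $i$ uses the last $\lceil n^q\rceil$ periods. State by state, it regresses payoffs and next-state indicators on $\phi_i(a_i)$. It projects the fitted transitions onto the simplex and solves the fitted Bellman equation to obtain $\tilde B_n$. In (2), let $\alpha_n=n^{-p}$ with $1/2<p\le1$ and $0<q<p$. Let the $M_n$ be bounded martingale differences that keep policies feasible.

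**Proposition 4.** *For this algorithm there are a neighborhood $O$ of $x^*$ and numbers $\eta_n\to0$ such that, given any history with $x_n\in O$, the policies converge to $x^*$ with probability at least $1-\eta_n$.*

*Proof.* Over the window ending at $t$, policies move by $O(t^{q-p})=o(1)$. Choose $n'=n+O(n^q)$ so that all windows from $n'$ onward begin after $n$.

Whatever the actions, each state is visited within $L$ periods with conditional probability bounded away from zero. At each visit, the conditional mean of $\phi_i\phi_i^\top$ is at least $\varepsilon\int\phi_i\phi_i^\top dG_i$, which is positive definite. Regression errors, measured against the true coefficients at their own date and multiplied by $\phi_i$, are bounded martingale differences.

Apply Azuma's inequality at any $t\ge n'$. For some $\gamma>0$, outside an event of conditional probability $O(\exp(-\gamma t^{q/2}))$, every Gram matrix is at least $\gamma t^q\,\mathrm{Id}$ and every error sum is $O(t^{3q/4})$. The true coefficients are uniformly continuous in $x$, so they vary by $o(1)$ within the window. Since the Bellman operator is a contraction, the critics' errors are then bounded by a deterministic sequence tending to zero. The exceptional probabilities are summable, so these bounds hold for all $t\ge n'$ with conditional probability $1-o(1)$.

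Use the norm of Lemma 4(i). Choose a closed ball of radius $\varrho$ around $x^*$ on which $B$ is single valued and $\|B(x)-x^*\|\le\frac12\|x-x^*\|$. By compactness and uniqueness of the maximizers, $\tilde B_t-B(x_t)$ tends to zero with the critics' errors, uniformly for $x_t$ in this ball.

Let $Z_t=\sum_{l\ge t}\alpha_lM_{l+1}$. Then $Z_t\to0$ almost surely. By Doob's inequality, $\sup_{t\ge n}\|Z_t\|\le\varrho/16$ with conditional probability $1-o(1)$. While $x_t$ is in the ball, $\hat x_t=x_t+Z_t$ satisfies
$$\|\hat x_{t+1}-x^*\|\le(1-\alpha_t/2)\|\hat x_t-x^*\|+\alpha_t\big(\|\tilde B_t-B(x_t)\|+2\|Z_t\|\big).$$

Let $O$ be the ball of radius $\varrho/4$. For large $n$, on the events above, $\|\hat x_{n'}-x^*\|\le\varrho/2$ and the last bracket is at most $\varrho/4$. By induction, $\|\hat x_t-x^*\|\le\varrho/2$ and $x_t$ remains in the ball for all $t\ge n'$. The bracket tends to zero and $\sum\alpha_t=\infty$, so $x_t\to x^*$. ∎
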